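# A Darling–Erdős Theorem for Two-Phase Regression in Several Variables

Claude

*Autonomous unpublished manuscript*

Two polynomials of given degree, separated by an unknown hyperplane in $\mathbb R^d$, $d\ge2$, are fitted by least squares when the true regression function is a single such polynomial. For normal errors and independent design points with any common log-concave density, it is shown that the untrimmed likelihood ratio statistic has a Gumbel limit. This also gives the limit law of the least squares loss. For a uniform design on a polytope, the centring is asymptotic to $2d\log\log n$. For a uniform design on a smooth, positively curved convex body, it is asymptotic to $2\frac{d-1}{d+1}\log n$. The region enters the constant term only through its number of flags or its affine surface area, respectively. The centring is also the sharp boundary for detecting a second phase.

*2020 Mathematics Subject Classification:* 60G70, 62J02, 62F05, 52A22.
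*Keywords & Phrases:* two-phase regression, change plane, metric entropy, extreme values, halfspace depth.

## 1. Introduction

The error of a least squares estimator is governed by the size of the model near the true regression function. VAN DE GEER (1986) measures this size by local entropy, and ends with a parametric example in which the rate $n^{-1/2}$ fails: a step is fitted on the line, where there is none. The theorem of DARLING AND ERDŐS (1956) then supplies an extra factor $\log\log n$ in the squared loss, and a limit law. We solve this problem when the breakpoint is a hyperplane and the phases are polynomials. The answer turns out to depend on the geometry of the design.

Consider
$$Y_k=g_0(x_k)+\epsilon_k,\qquad k=1,\dots,n.$$
Throughout, the $x_k$ are i.i.d. with a law $Q$ that has a log-concave density on $\mathbb R^d$, $d\ge2$. The $\epsilon_k$ are i.i.d. standard normal and independent of the design. Let $V$ be the space of polynomials of at most a given degree, and put $q=\dim V$. Thus $q=1$ for constant phases and $q=d+1$ for linear phases. The model is
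$$\mathcal G=\{g^{(1)}1_H+g^{(2)}1_{H^c}:\ g^{(1)},g^{(2)}\in V,\ H\text{ a halfspace}\}.$$
Let $\hat g_n$ be the least squares estimator, and write $\|g\|_n^2=n^{-1}\sum g(x_k)^2$. The likelihood ratio statistic $L_n$ is the amount by which the residual sum of squares drops when $V$ is enlarged to $\mathcal G$.

For $g_0\in V$, Theorem 2.7 gives constants $b_n$ such that
$$\mathbb P(L_n\le b_n+2a)\to\exp(-e^{-a}).$$
They are evaluated in Section 3. Put $p=2d+q-2$ and $\kappa=(d-1)/(d+1)$. Up to $o(1)$, we find the following.

| Design | $b_n$ |
|---|---|
| uniform on a polytope $K$ | $2d\log\log n+p\log\log\log n+2\log\mathrm{flag}(K)+c_1$ |
| uniform on a $C^2$ convex body $K$ of positive curvature | $2\kappa\log n+(p-2\kappa)\log\log n+2\log\Omega(K)+c_2$ |
| normal | $(d+1)\log\log n+p\log\log\log n+c_3$ |

Here $\mathrm{flag}(K)$ is the number of maximal chains of faces, and $\Omega(K)$ is the affine surface area of $K$ scaled to volume one. The $c_i$ depend only on $d$ and $q$. They involve constants of Pickands type, for which we have no closed form.

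For $d=1$, polynomial phases are treated by AUE ET AL. (2008), and iterated logarithmic rates for splines by SHEN, HAN AND HAN (2020). For $d\ge2$, KANG ET AL. (2022) study a change plane that is really present. Tests for its presence, as in FAN, SONG AND LU (2017), are calibrated by the supremum of a limiting Gaussian process. That supremum is infinite if arbitrarily small phases are admitted. The closest limit laws known to us are for scans over intervals and boxes (SIEGMUND AND VENKATRAMAN (1995), KABLUCHKO (2011), SHARPNACK AND ARIAS-CASTRO (2016)). They use invariance under translation and scaling, which is not available here. The quantity $w(t)/t$ below is essentially the capacity function that ALEXANDER (1987) uses for orders of growth of weighted empirical processes.

Our proof combines the method of PICKANDS (1969) with a log-concave form of the cap coverings of BÁRÁNY AND LARMAN (1988). We now introduce the quantities that make up $b_n$.

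A *cap* is a closed halfspace $H$ with $0<Q(H)\le3/4$. The *depth* $D(x)$ is the infimum of $Q(H)$ over halfspaces containing $x$. Put
$$w(t)=Q(D<t),\qquad I(s)=\int_s^1\frac{w(t)}{t^2}\,dt,\qquad u_n^2=2\log I(1/n),\qquad s_n=u_n^2/n.$$
The hyperplane through $d$ independent points from $Q$ bounds two halfspaces $H^\pm$. Define a measure $\mu$ on halfspaces by
$$\int\varphi\,d\mu=\mathbb E\sum_\pm\varphi(H^\pm)\,Q(H^\pm)^{-d}.$$

Given a cap $H$, take affine coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ with $H=\{z\le0\}$. Let $f$ be the density of $Q/Q(H)$ in these coordinates. Write $\bar y=(1,y)$ and
$$H_t=\{z\le t\cdot\bar y\}\quad(t\in\mathbb R^d),\qquad \Delta(f)=\int|\det(\bar y_1,\dots,\bar y_d)|\prod_{i=1}^df(y_i,0)\,dy_i.$$
Draw $g$ uniformly from the unit sphere of $V$ in $L^2(f1_H)$. Let $(y_i,z_i)$ be a Poisson process with intensity $\lambda f(y,0)\,dy\,dz$ and standard normal marks $e_i$, and set
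$$W(A)=\sum_{(y_i,z_i)\in A}\Big(\lambda^{-1/2}g(y_i,0)e_i-\frac{g(y_i,0)^2}{2\lambda}\Big).$$
For $\lambda=\infty$, let $W$, given $g$, be Gaussian noise with variance measure $g(y,0)^2f(y,0)\,dy\,dz$ and mean equal to minus half that measure. Define
$$\Pi_T(f,\lambda)=\mathbb E\sup_{t\in[0,T]^d}\exp W\Big(H_t\setminus\bigcap_{s\in[0,T]^d}H_s\Big),$$
$$\pi(f,\lambda)=\lim_{T\to\infty}T^{-d}\Pi_T(f,\lambda),\qquad h(H,\lambda)=\pi(f,\lambda)/\Delta(f).$$
Lemma 2.6 shows that the limit exists and that $h$ does not depend on the coordinates.

The letters $c,C$ denote positive constants that may change from line to line, and $\Psi$ is the standard normal tail. We use Dudley's entropy bound and the limit theorems for VC classes (VAN DER VAART AND WELLNER (1996)), together with three further facts.

**(A)** Halfspaces cut at most $C(1+N)^d$ subsets from $N$ points. For any probability measure and $\gamma\le1$, they can be divided into $C\gamma^{-(d+1)}$ classes of $L^1$-diameter at most $\gamma$ (HAUSSLER (1995)).

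**(B)** If $X$ is the supremum of a bounded centred Gaussian process with variances at most $s^2$, then $\mathbb P(X>\mathbb EX+t)\le\Psi(t/s)$ for $t\ge0$. This is the inequality of BORELL (1975), combined with the fact that the median of $X$ is at most its mean (KWAPIEŃ (1994)).

**(C)** Let finitely many events $F_i$ be such that each is independent of the family of its non-neighbours, where $i$ counts as its own neighbour. Then (ARRATIA, GOLDSTEIN AND GORDON (1989))
$$\Big|\mathbb P\Big(\bigcap F_i^c\Big)-e^{-\sum\mathbb P(F_i)}\Big|\le\sum_{i\sim j}\mathbb P(F_i)\mathbb P(F_j)+\sum_{i\sim j,\,i\ne j}\mathbb P(F_i\cap F_j).$$

## 2. Main results

We first describe the space of caps, with the metric
$$\delta(H,H')=Q(H\triangle H')/Q(H\cup H').$$

**LEMMA 2.1:** *For every cap, the coordinates can be chosen so that*
$$f\ge c\ \text{ on the ball }\{|(y,z)|<c\},\qquad f(y,z)\le C\exp(-c|y|-c|z|+Cz_+),\tag{2.1}$$
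*with constants depending only on $d$.*

**PROOF:** The marginal $\gamma(z)=\int f(y,z)\,dy$ is log-concave. It has mass $1$ to the left of $0$ and at least $1/3$ to the right. Scale $z$ so that $\gamma(0)=1$, and choose $y$ so that $f(\cdot,0)$ has mean zero and identity covariance. The standard bounds for such densities (see LOVÁSZ AND VEMPALA (2007)) give $f(y,0)\ge c$ for $|y|\le c$, and $f(y,0)\le Ce^{-c|y|}$.

A supporting line of $\log\gamma$ at $0$ has slope in $[-3,1]$, so $\gamma(z)\le e^{3|z|}$. For $z_0=\pm1/10$ we have $\gamma(z_0)\ge1/e$, since otherwise that side would have mass less than $1/3$. Let $S=\sup_yf(y,z_0)$. By log-concavity,
$$f(y/2,z_0/2)\ge cS^{-1/2}f(y,z_0),$$
and integration gives $S\ge c$. After a shear we may thus assume $f(0,-1/10)\ge c$.

The convex set $\{f\ge c,\ |z|\le1/10\}$ has bounded volume and contains a fixed cone, so it has bounded diameter. It also contains a point at height $1/10$. Hence it contains a fixed ball about the origin.

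Log-concavity on the segment from $(y,z)$ to $(0,-c\,\mathrm{sign}\,z)$, evaluated where it crosses $z=0$, gives $f(y,z)\le Ce^{C|z|-c|y|}$. Finally, $\{f\ge c/e,\ z\le0\}$ has bounded volume and contains a fixed half-ball, so it is bounded. Therefore $f$ decays exponentially along rays in $\{z\le0\}$, at a uniform rate. □

Let $\mathcal F$ be the class of log-concave functions that satisfy (2.1) with given constants and have mass one on $\{z\le0\}$. What follows holds for any choice of these constants. The class is compact for convergence almost everywhere, and the convergence is locally uniform off the boundary of the support of the limit. That boundary meets $\{z=0\}$ in a $(d-1)$-dimensional null set, since the origin is an interior point.

Integrating (2.1) along vertical lines, we find a small $\rho>0$ such that, for $s,t\in[-2\rho,2\rho]^d$,
$$c|s-t|\le\delta(H_s,H_t)\le C|s-t|.\tag{2.2}$$
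We also have the following properties.

- As $t$ runs through a subcube of side $\theta$, the union and the intersection of the $H_t$ differ by $f$-mass at most $C\theta$. This remains true with any fixed polynomial weight. For the whole cube, we may take the unweighted mass to be at most $1/10$.
- Since $f\ge c$ near the origin, every halfspace within distance $c$ of some $H_s$, $s\in[-\rho,\rho]^d$, is one of these $H_t$.
- After the shear $z\mapsto z-t\cdot\bar y$, the density $f_t$ of $Q/Q(H_t)$ again satisfies (2.1), with other constants.

The substitution $z_i=t\cdot\bar y_i$ in the definition of $\mu$ gives
$$\mu(dt)=\Delta(f_t)\,dt,\qquad c\le\Delta(f_t)\le C.\tag{2.3}$$

Call $\{H_t:t\in[-\rho,\rho]^d\}$ the *chart* of $H$. Fix $r>0$ so that the chart of every cap contains the ball of radius $3r$ about that cap. Choose a maximal $r$-separated set of caps, and call its members *centres*. Their charts cover all caps. By (2.2), each centre has at most $C$ others within distance $3r$. Following a path in steps of length $r$, we conclude that
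$$\text{paths of caps of length at most }l\text{ from a given cap reach at most }e^{C(1+l)}\text{ centres.}\tag{2.4}$$

**LEMMA 2.2:** *Let $0<\gamma\le1$.*

*(i) For every cap, $Q(H\cap\{D<\gamma Q(H)\})\le C\gamma^{1/(d+2)}Q(H)$.*

*(ii) If two caps contain $x$ and have mass at most $\min(3/8,D(x)/\gamma)$, they are joined by a path of caps of length at most $2+2\log(1/\gamma)$.*

*(iii) For $t\le1/4$, the number $M(t)$ of centres with mass in $[t/2,2t]$ satisfies $M(t)\asymp w(t)/t$.*

**PROOF:** (i) Use the coordinates of Lemma 2.1, and let $s$ be small. Suppose $x=(1-s)x'$, with $x'\in H$ and $f(x')\ge s^2$. Then $f\ge s^2$ on a ball of radius $cs$ about $x$, so $D(x)\ge cs^{d+2}Q(H)$. Moreover $f(x)\ge c^sf(x')^{1-s}\ge(1-Cs)f(x')$. These points $x$ therefore have $f$-mass at least
$$(1-Cs)\int_{H\cap\{f\ge s^2\}}f\ \ge\ (1-Cs)\Big(1-s\int_Hf^{1/2}\Big)\ \ge\ 1-Cs.$$

(ii) Write the caps as $H=\{l\le0\}$ and $H'=\{l'\le0\}$, and let $H(s)=\{(1-s)l+sl'\le0\}$. Then $H\cap H'\subset H(s)\subset H\cup H'$, so $H(s)$ is a cap containing $x$. The set $H(s)\setminus H'$ decreases and the set $H(s)\setminus H$ increases. The mass of $H(s)$ is at least $D(x)$, and at least the mass of either of these sets. The length of the path is therefore at most
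$$2\int_0^{D(x)/\gamma}\frac{d\alpha}{\max(\alpha,D(x))}=2+2\log(1/\gamma).$$

(iii) The set $\{D<t\}$ is covered by caps of mass $t$, and these belong to $M(t)$ charts. Hence $w(t)\le CtM(t)$.

Translating a cap traces a path whose length is the logarithm of the ratio of masses. So $M(t)\le CM(t/4)$, by (2.4). By (i), each centre counted in $M(t/4)$ contains mass at least $t/16$ on which $ct\le D<t$. By (ii) and (2.4), each such point lies in at most $C$ of these centres. Thus $tM(t/4)\le Cw(t)$. □

The next lemma turns a bound on local covering numbers into a tail bound of the correct order. Write $\tau=\mathbb P(\chi_q^2>v^2)$, so that $\tau\asymp v^{q-1}\Psi(v)$ for $v\ge1$.

**LEMMA 2.3:** *Let $\mathcal S,\mathcal S'$ be sets of unit vectors, and let $v,K\ge1$. Suppose that, for $0<\gamma\le1\le l$, the part of either set in any ball of radius $l/v$ can be covered by $Kl^{q-1}\gamma^{-\nu}$ sets of diameter $\gamma/v$. Then, for a standard normal vector $\epsilon$,*
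$$\mathbb P\Big(\sup_{\theta\in\mathcal S}\epsilon\cdot\theta>v,\ \sup_{\theta\in\mathcal S'}\epsilon\cdot\theta>v\Big)\le CK^3\tau\exp\big(-cv^2\,\mathrm{dist}(\mathcal S,\mathcal S')^2\big),$$
*with constants depending only on $q$ and $\nu$.*

**PROOF:** Divide $\mathcal S$ into at most $Kv^{q-1}$ pieces of diameter $1/v$, and fix one. Divide the points of $\mathcal S'$ whose distance from it lies in $[j/v,(j+1)/v)$ into at most $K(j+2)^{q-1}$ pieces of the same diameter. By Dudley's bound, the expected supremum over any piece is at most $\beta=C(\log2K)^{1/2}/v$. If $\beta>v/2$, then $\log 2K\ge cv^4$ and the assertion is trivial.

Otherwise, apply (B) to $\epsilon\cdot(\theta+\theta')$, whose variance is at most $4-j^2/v^2$. The probability that both pieces exceed $v$ is at most
$$\Psi\Big(v-\beta+\frac{j^2}{16v}\Big)\le\Psi(v)e^{2v\beta-j^2/16}\le CK\Psi(v)e^{-j^2/16}.$$
Here we used that the normal hazard rate is at most $2v$ below $v$, and at least $v$ above it. Sum over the pieces and over $j\ge\lfloor v\,\mathrm{dist}(\mathcal S,\mathcal S')\rfloor$. □

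For $g\in V$ and a set $A$, put (with $0/0=0$)
$$Z(g,A)=\frac{\sum_{x_k\in A}\epsilon_kg(x_k)}{(\sum_{x_k\in A}g(x_k)^2)^{1/2}},\qquad\Lambda(A)=\max_{g\in V}Z(g,A)^2.$$
Given the design, $\Lambda(A)$ is chi-square with at most $q$ degrees of freedom.

In the next three lemmas, the design is a Poisson process with intensity $nQ$, and $Q$ need not have finite total mass. We let $u\to\infty$ and $v/u\to1$. Fix $\eta,\zeta>0$ and an integer $T$. Suppose that $H_0=\{z\le0\}$, that $Q/Q(H_0)$ has density $f\in\mathcal F$, and that
$$m=nQ(H_0),\qquad\lambda=m/u^2\ge\eta.$$
The *tile* with base $H_0$ is $\{H_{t/u^2}:t\in[0,T]^d\}$. The unit subcubes give its $T^d$ *cells*. Each tile comes with a Borel set $R$ that contains the union of its halfspaces, up to $f$-mass $u^{-5}$. Put
$$V_\zeta=\Big\{g\in V:\int g(y,0)^2f(y,0)\,dy\ge\zeta\int_{H_0}g^2f\Big\}.$$
For $B$ the tile or one of its cells, define
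$$E_B=\Big\{\max_{H\in B}\Lambda(H)>v^2\Big\},\qquad F_B=\Big\{\sup_{H\in B,\,g\in V_\zeta}Z(g,H\cap R)>v\Big\}.$$
The sets $R$ will make distant tiles independent. The restriction to $V_\zeta$ removes fits that are nearly continuous across the hyperplane, which decorrelate too slowly. Constants may now depend on $\eta$. For a cell, they do not depend on $T$ once $u$ is large.

Let $\phi$ be the vector of polynomials obtained by orthonormalizing the monomials in $L^2(f1_{H_0})$. Let $G(A)=\sum_{x_k\in A}\phi(x_k)\phi(x_k)^\top$, and put
$$A_0=R\cap\bigcap_{H\in B}H,\qquad A_1=\bigcup_{H\in B}H,\qquad\Xi=\lambda^{-1}\operatorname{tr}G(A_1\setminus A_0).$$
For every $j$ we have $\int_{A_1\setminus A_0}|\phi|^jf=O(u^{-2})$. Hence all cumulants, and all moments, of $\Xi$ are bounded.

Call the design *regular* for $B$ if the smallest eigenvalue of $G(A_0)$ is at least $cm$. Bernstein's inequality, applied to the points of $A_0$ in the ball of (2.1), shows that this fails with probability at most $Ce^{-cm}$. The points in $A_1\setminus A_0$ are independent of those in $A_0$. So (A) and a union bound give
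$$\mathbb P(E_B\cup F_B,\ \text{design not regular})\le Cm^de^{-cm}\tau\le Ce^{-cu^2}\tau.\tag{2.5}$$

For a regular design, the unit vectors defining $E_B$ or $F_B$ satisfy the hypothesis of Lemma 2.3 with
$$K=C(1+\Xi)^{q+d},\qquad\nu=q+2d+1.\tag{2.6}$$
To see this, normalize $g$ by $\sum_{A_0}g(x_k)^2=1$, so that $g(x_k)^2\le C|\phi(x_k)|^2/m$. Radial projection onto the unit sphere is a contraction outside the unit ball. For $A_0\subset A\subset A_1$, the normalized vector $g1_A$ is therefore within $C\Xi^{1/2}/v$ of $g1_{A_0}$, which ranges over a sphere of dimension $q-1$. To determine it within $\gamma/v$, it suffices to determine $g1_{A_0}$ within $c\gamma(1+\Xi)^{-1/2}/v$, and $A$ within $c\gamma^2$ for the measure with weights $|\phi(x_k)|^2/\lambda$ on $A_1\setminus A_0$. Now (A) gives (2.6).

**LEMMA 2.4:** *Let $B,B'$ be cells, possibly of different tiles, with midpoints $H,H'$. For every $j$ and all large $u$,*
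$$\mathbb P(F_B\cap F_{B'})\le C\tau\big(e^{-cu^2\delta(H,H')}+u^{-j}\big),$$
*where $c,C$ depend on $\eta,\zeta,j$, but not on $T$.*

**PROOF:** Write $\delta=\delta(H,H')$. By (2.5) we may restrict to regular designs. Lemma 2.3 and (2.6) settle the case of bounded $u^2\delta$. Otherwise, by Cauchy–Schwarz, it suffices to show that the two sets of unit vectors have squared distance at least $c\delta$, except with probability $C(e^{-cu^2\delta}+u^{-2j})$.

Assume $Q(H')\le Q(H)$, and use the coordinates of the tile containing $B$. Then $H\setminus H'$ has $f$-mass at least $\delta/3$. We claim that there are $\beta,l>0$, depending on $\zeta$, such that for every $g\in V_\zeta$ with $\int_{H_0}g^2f=1$,
$$\{x\in H\setminus H':\ |x|\le l,\ |g(x)|\ge2\beta\}\quad\text{has $f$-mass at least }\delta/6.\tag{2.7}$$

First let $\delta\le\delta_0$, with $\delta_0$ small. The vertical section of $H\setminus H'$ over $y$ has length at most $C\delta|\bar y|$, and $f\le Ce^{-c|y|}$ on it. The polynomials $g(\cdot,0)$ lie in a compact set that does not contain zero. For large $l$ and small $\beta$, the part above
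$$\{y:\ |y|>l/2\ \text{ or }\ |g(y,0)|<3\beta\}$$
thus has mass at most $\delta/6$. On the rest, $|x|\le l$ and $|g(y,z)-g(y,0)|\le\beta$, provided $\delta_0$ is small and $u$ is large.

For $\delta>\delta_0$, increase $l$ and decrease $\beta$ until the part of $H$ where $|x|>l$ or $|g|<2\beta$ has mass at most $\delta_0/6$. This proves (2.7).

Let $A_1'$ be the union of the halfspaces of $B'$. Replacing $H\setminus H'$ by $A_0\setminus A_1'$ in (2.7) loses mass at most $Cu^{-2}$, and so leaves at least $\delta/8$. Apply the Poisson lower tail bound to a finite $\beta$-net of the polynomials $g$, in supremum norm on $\{|x|\le l\}$. Except with probability $Ce^{-cm\delta}$, we obtain
$$\sum_{x_k\in A_0\setminus A_1'}g(x_k)^2\ge cm\delta\quad\text{for all these }g.$$
A moment bound gives $\operatorname{tr}G(A_1)\le Cm$, except with probability $Cm^{-j}$. Since the vectors belonging to $B'$ vanish outside $A_1'$, the squared distance is at least $c\delta$. Finally, $m\ge\eta u^2$. □

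**LEMMA 2.5:** *Suppose that $f\to f_\infty$ in $\mathcal F$ and $\lambda\to\lambda_\infty\in[\eta,\infty]$ as $u\to\infty$. Then, for the tile $B$,*
$$\mathbb P(E_B)/\tau\to\Pi_T(f_\infty,\lambda_\infty)<\infty,\qquad\limsup\mathbb P(E_B\triangle F_B)/\tau\le T^d\beta_\eta(\zeta),$$
*where $\beta_\eta(\zeta)\to0$ as $\zeta\to0$, independently of $T$, $f_\infty$ and $\lambda_\infty$.*

**PROOF:** Let $B$ be the tile or a cell, and let the design be regular. Write $G_0=G(A_0)$ and
$$G_0^{-1/2}\sum_{A_0}\epsilon_k\phi(x_k)=\chi\omega.$$
Here $\chi^2$ is chi-square with $q$ degrees of freedom and $\omega$ is uniform on the sphere. They are independent of each other, of the design, and of the errors outside $A_0$. Define $s$ by $\chi^2=v^2+2s$. Its density, divided by $\tau$, tends to $e^{-s}$ in $L^1[-l,\infty)$ for every $l$.

For $A=H$ or $A=H\cap R$, with $H\in B$, put
$$S=G_0^{-1/2}\sum_{A\setminus A_0}\epsilon_k\phi(x_k),\qquad\Sigma=G_0^{-1/2}G(A\setminus A_0)G_0^{-1/2}.$$
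With $\tilde g=\omega^\top G_0^{-1/2}\phi$, we have
$$\Lambda(A)=(\chi\omega+S)^\top(\mathrm{Id}+\Sigma)^{-1}(\chi\omega+S),\qquad Z(\tilde g,A)=\frac{\chi+\omega^\top S}{(1+\omega^\top\Sigma\omega)^{1/2}}.\tag{2.8}$$

We first show that, uniformly in $f$ and $\lambda\ge\eta$,
$$\lim_{l\to\infty}\limsup_{u\to\infty}\ \tau^{-1}\mathbb P(E_B\cup F_B,\ s<-l)=0.\tag{2.9}$$
By Lemma 2.3 with $\mathcal S'=\mathcal S$, designs with $\Xi>\xi$ contribute at most $C\,\mathbb E[(1+\Xi)^{3(q+d)};\Xi>\xi]$. This is small for large $\xi$.

Given a design with $\Xi\le\xi$, the variable $U=v\max_A|S|$ is independent of $\chi$. It has a uniformly sub-Gaussian tail, by (A), Dudley's bound and (B). By (2.8), an exceedance requires $\chi>v-U/v$. Together with $s<-l$, this forces $U>l$. The hazard rate of $\chi$ below $v$ is at most $2v$, so the contribution is at most $\mathbb E[e^{2U};U>l]$. This proves (2.9).

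Now fix $s$. Uniformly in $A$, we have $S=O_P(u^{-1})$ and $\Sigma=O_P(u^{-2})$. Also $G_0/m\to\mathrm{Id}$ in probability. By (2.8), both $\Lambda(A)$ and $Z(\tilde g,A)^2$ equal
$$v^2+2s+2\sum_{A\setminus A_0}\Big(\lambda^{-1/2}g(x_k)\epsilon_k-\frac{g(x_k)^2}{2\lambda}\Big)+o_P(1),\qquad g=\omega^\top\phi.\tag{2.10}$$
Points outside $R$ contribute $o_P(1)$ uniformly, because $u^2\int_{A_1\setminus R}|\phi|^2f\le Cu^{-1/2}$.

Stretch $z$ by the factor $u^2$. The intensity becomes $\lambda f(y,z/u^2)$. Between the intersection and the union of the $H_t$, $t\in[0,T]^d$, the function $f(y,z/u^2)$ tends to $f_\infty(y,0)$ in $L^1$ with any polynomial weight.

If $\lambda_\infty<\infty$, the point processes on this region converge in total variation. If $\lambda_\infty=\infty$, the finite-dimensional laws of the sum in (2.10) converge by Lyapunov's theorem. The sum is then also asymptotically equicontinuous: by Dudley's bound, its oscillation over a subcube of side $\theta\le1$ has $(2d+2)$-th moment at most $C\theta^{d+1}+o(1)$.

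In both cases, the maximum of the sum over the tile converges in law to the supremum $X$ of $W$ in the definition of $\Pi_T$. With (2.9), this gives
$$\mathbb P(E_B)/\tau\to\int e^{-s}\,\mathbb P(X>-s)\,ds=\mathbb Ee^X<\infty.$$

Finally, let $B$ be a cell. If $g\in V_{2\zeta}$, then $\tilde g\in V_\zeta$, apart from an event of vanishing probability. So (2.10) gives
$$\limsup\tau^{-1}\mathbb P(E_B\triangle F_B,\ s\ge-l)\le e^l\sup_{f\in\mathcal F}\mathbb P(g\notin V_{2\zeta}).$$
The quadratic form defining $V_\zeta$ has largest eigenvalue at least $c$, as is seen from the constant polynomial. The right side therefore tends to zero with $\zeta$. Combine this with (2.9) and sum over the cells. □

**LEMMA 2.6:** *For every $\eta>0$, $T^{-d}\Pi_T$ converges uniformly on $\mathcal F\times[\eta,\infty]$ to a continuous limit $\pi$. Moreover,*
$$\pi(f,\lambda)\le C\min(1,\lambda)^d\ \text{ for }\lambda>0,\qquad\pi(f,\lambda)\ge c\ \text{ for }\lambda\ge1,$$
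*and $h=\pi/\Delta$ does not depend on the coordinates.*

**PROOF:** Lemma 2.5 applies along every convergent sequence. By a diagonal argument, $\Pi_T$ is therefore continuous.

Given $g$, the noise $W$ is independent on disjoint sets, and $\mathbb Ee^{W(A)}=1$. The intersection in the definition of $\Pi_T$ may thus be taken over any larger bounded index set. It follows that the expectation, as a function of the index set, is monotone, subadditive and translation invariant. By tiling, its ratio to volume has the same limit $\pi$ along dilations of every parallelepiped, and $\pi\le T^{-d}\Pi_T$. A change of coordinates acts linearly on $t$, and multiplies $\pi$ and $\Delta$ by the same determinant. So $h$ is invariant.

Cut a tile of side $jT$ into $j^d$ tiles of side $T$, and take $R=\mathbb R^d$. Apply Bonferroni's inequality to their events $F$. By Lemma 2.4 and (2.2), pairs of cells in different tiles contribute at most $(C_{\eta,\zeta}\,j^dT^{d-1}+o(1))\tau$. Letting $u\to\infty$ and then $j\to\infty$, we get
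$$\pi\ge T^{-d}\Pi_T-\beta_\eta(\zeta)-C_{\eta,\zeta}/T.$$
This proves uniform convergence, and hence continuity.

For $\lambda\ge1$, apply the same argument to unit cubes placed $l$ apart. Since $\Pi_1\ge1$, it gives $\pi\ge l^{-d}/2$ for suitable fixed $\zeta$ and $l$. Also $\pi\le\Pi_1\le C$ in this range. For finite $\lambda$, bounding the supremum by a sum and using (A) gives $\Pi_T\le C(1+\lambda T)^d$. Hence $\pi\le C\lambda^d$. □

We can now prove the limit law.

**THEOREM 2.7:** *Let the design be i.i.d. with a log-concave density on $\mathbb R^d$, $d\ge2$. Let the errors be standard normal, and let $g_0\in V$. Put*
$$J_n=\int_{0<Q(H)\le1/4}h\big(H,Q(H)/s_n\big)\,\mu(dH),$$
$$b_n=2\log J_n+p\log u_n^2-(q-2)\log2-2\log\Gamma(q/2).$$
*Then $J_n\asymp I(s_n)$, $b_n\sim u_n^2$, and*
$$\lim_{n\to\infty}\mathbb P(L_n\le b_n+2a)=\exp(-e^{-a}),\qquad a\in\mathbb R.$$
*Moreover, $n\|\hat g_n-g_0\|_n^2-b_n$ converges in law to $2X+\chi_q^2$, where $X$ is standard Gumbel and the two terms are independent.*

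**PROOF:** *Step 1: the centring.* The function $w$ is increasing and $t\le w(t)\le1$. Hence
$$\log(1/s)\le I(s)\le1/s,\qquad I(s/l)\le l(I(s)+1)\ \ (l\ge1),\qquad w(s)/s\le2I(s)\ \ (s\le\tfrac12).$$
It follows that $u_n\to\infty$, $s_n\to0$ and $2\log I(s_n)\sim u_n^2$.

For small $s$, Lemma 2.2(iii) shows that the number of centres with mass in $[s,1/4]$ is of order $I(s)$. By (2.2) and (2.3), so is $\mu\{s\le Q(H)\le1/4\}$. For $\eta\le1$, Lemma 2.6 bounds the part of $J_n$ coming from $Q(H)\le\eta s_n$ by
$$C\sum_{t=2^{-j}\eta s_n,\ j\ge0}\Big(\frac t{s_n}\Big)^d\frac{w(t)}t\le C\eta^{d-1}I(s_n).\tag{2.11}$$
Thus $J_n\asymp I(s_n)$ and $b_n\sim u_n^2$. Take $u=u_n$ and $v^2=b_n+2a$. The usual expansion of the chi-square tail gives
$$\tau u^{2d}J_n\to e^{-a}.\tag{2.12}$$

Let $\Lambda^*$ be the maximum of $\Lambda(H)$ over all halfspaces. In Steps 2–4 the design is Poisson, with intensity $n'Q$ for any sequence $n'\sim n$.

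*Step 2: large and small halfspaces.* For fixed $t>0$, the Gram matrices of $V$ over halfspaces of mass at least $t$ are uniformly positive definite. The Glivenko–Cantelli and Donsker theorems give
$$\max_{Q(H)\ge t}\Lambda(H)=O_P(1).\tag{2.13}$$

Next take $t=\eta s_n$. A halfspace of mass at most $t$ lies in a cap of mass $t$. It therefore lies in the union of the caps of one of $M(t)$ charts, and each such union has mass at most $3t$. By (A) and (2.12), for large $n$,
$$\mathbb P\Big(\max_{Q(H)\le\eta s_n}\Lambda(H)>v^2\Big)\le CM(t)(1+nt)^d\tau\le C\eta^{d-1},$$
with $C$ independent of $\eta$.

*Step 3: tiling.* List the charts whose centres have mass in $[\eta s_n/2,1/5]$. There are at most $C_\eta J_n$ of them, and they cover all caps with mass in $[\eta s_n,1/6]$. Cover each by a grid of tiles of side $T/u^2$. These tiles have $\lambda\ge\eta/3$, and altogether at most $C_\eta/\tau$ cells. Delete the tiles that are contained in an earlier chart.

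A remaining tile that meets an earlier chart, or leaves its own chart, meets the boundary of a chart. Each chart meets at most $C$ others, by (2.4). By (2.2), there are thus at most $C(u^2/T)^{d-1}$ such tiles per chart. Their total exceedance probability is $o(1)$ and their $\mu$-measure is $o(J_n)$, so we delete them too. The tiles $B_i$ that are left have disjoint interiors.

By compactness, Lemma 2.5 holds uniformly over the $B_i$. Lemma 2.6 and (2.3) give
$$\Big|\mathbb P(E_{B_i})-\tau u^{2d}\int_{B_i}h\big(H,Q(H)/s_n\big)\,\mu(dH)\Big|\le\tau T^d\big(\gamma_\eta(T)+o(1)\big),$$
where $\gamma_\eta(T)\to0$ as $T\to\infty$. With (2.11) and (2.12), we obtain
$$\limsup_n\Big|\sum_i\mathbb P(E_{B_i})-e^{-a}\Big|\le C\eta^{d-1}+C_\eta\gamma_\eta(T).\tag{2.14}$$

*Step 4: Poisson approximation.* Let $H^i$ be the base of $B_i$, let $U_i$ be the union of its halfspaces, and take
$$R_i=\{D\ge u^{-6(d+2)}Q(H^i)\}.\tag{2.15}$$
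The set $U_i$ is already the union of the $2^d$ corner halfspaces of the tile. So Lemma 2.2(i) gives $Q(U_i\setminus R_i)\le u^{-5}Q(H^i)$, as required. By Lemma 2.5,
$$\limsup_n\sum_i\mathbb P(E_{B_i}\triangle F_{B_i})\le C_\eta\beta_{\eta/3}(\zeta).\tag{2.16}$$

The event $F_{B_i}$ depends only on the observations in $U_i\cap R_i$. Call two tiles neighbours if these sets meet. Then (C) applies. By Lemma 2.2(ii), neighbours are joined by a path of length $C\log u$. By (2.4), each tile therefore has at most $u^C$ neighbours. The first sum in (C) is $O(u^C\tau)=o(1)$.

For the second sum, fix a cell lying $j$ cells away from the boundary of its tile. Cells of other tiles are at distance at least $cj/u^2$ from it. For $1\le l\le ru^2$, at most $Cl^d$ cells are within distance $l/u^2$. Apply Lemma 2.4 with a sufficiently high power of $u$. The pairs involving the fixed cell then contribute at most $(Ce^{-cj}+o(1))\tau$. Summing over all cells bounds the second sum by $C_{\eta,\zeta}/T+o(1)$.

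Combine this with Step 2, (2.14) and (2.16). Letting $n\to\infty$, $T\to\infty$, $\zeta\to0$ and $\eta\to0$, in that order, we find
$$\mathbb P(\Lambda^*\le b_n+2a)\to\exp(-e^{-a}).\tag{2.17}$$

*Step 5: fixed sample size.* Delete a randomly chosen fraction $\gamma=O(n^{-1/3})$ from a sample of size of order $n$. Let $\theta$ be the maximizing unit vector before deletion, so that $\epsilon\cdot\theta=(\Lambda^*)^{1/2}$. The square root of the new maximum is at least the sum of the retained terms $\epsilon_k\theta_k$.

Given the data, the deleted sum has mean $\gamma(\Lambda^*)^{1/2}$ and variance at most $\gamma\max_k\epsilon_k^2$. Both $\Lambda^*$ and $\max_k\epsilon_k^2$ are $O_P(\log n)$, by union bounds. So deletion lowers $\Lambda^*$ by at most $o_P(1)$.

With probability tending to one, the sample of size $n$ is nested between Poisson samples of mean sizes $n\pm n^{2/3}$. Writing $\Lambda^*_\pm$ for their maxima, we obtain
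$$\Lambda^*_+-o_P(1)\le\Lambda^*\le\Lambda^*_-+o_P(1).$$
Hence (2.17) holds for sample size $n$.

*Step 6: the other phase.* Since $g_0\in V$,
$$n\|\hat g_n-g_0\|_n^2=\max_H\big(\Lambda(H)+\Lambda(H^c)\big)=L_n+\Lambda(\mathbb R^d).$$
By symmetry we may restrict to $Q(H)\le2/3$. Then $\Lambda(H^c)=O_P(1)$ uniformly. Since $\Lambda^*\to\infty$, (2.13) shows that the maximizers of both $\Lambda(H)$ and $\Lambda(H)+\Lambda(H^c)$ have mass $o_P(1)$. For such halfspaces, asymptotic equicontinuity gives $\Lambda(H^c)=\Lambda(\mathbb R^d)+o_P(1)$. Thus $L_n=\Lambda^*+o_P(1)$.

Finally, given the design, $L_n$ depends only on the component of the errors orthogonal to $V$. For $n\ge q$ it is therefore independent of $\Lambda(\mathbb R^d)$, which is $\chi_q^2$. □

Since $b_n=O(\log n)$, an unknown error variance may be replaced by any $n^{1/2}$-consistent estimate. Normality cannot be replaced by a moment condition of finite order, as it can in the theorem of Darling and Erdős. Every vertex of the convex hull of the design can be cut off and fitted exactly. For a uniform design on a ball, the number of vertices is of order $n^\kappa$, so double exponential errors make $L_n$ at least of order $(\log n)^2$.

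## 3. Applications

We keep the assumptions of Theorem 2.7. In each of the first three subsections, the caps that dominate $J_n$ have a single limiting shape after affine normalization. Their normalized densities satisfy (2.1) with common constants, so Lemma 2.6 gives convergence of $h$.

### 3.1. Polytopes

Flags also govern floating bodies and random polytopes (SCHÜTT (1991), BÁRÁNY AND BUCHTA (1993)). The idea of decomposing by flags comes from that work.

**LEMMA 3.1.1:** *If $Q$ is uniform on a convex polytope $K$, then*
$$b_n=2d\log\log n+p\log\log\log n+2\log\mathrm{flag}(K)+c_1+o(1),$$
*where $c_1$ depends only on $d$ and $q$.*

**PROOF:** For each proper face, choose an affine function that is nonnegative on $K$ and vanishes there exactly on that face. A flag $K_1\subset\dots\subset K_d$, with $\dim K_i=i-1$, then gives affine coordinates $l=(l_1,\dots,l_d)$ with origin at the vertex $K_1$. The cones spanned by their gradients form a barycentric subdivision of the normal fan. Up to a null set, each cap is therefore
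$$H=\{\alpha\cdot l\le1\},\qquad\alpha\in(0,\infty)^d,$$
for exactly one flag.

Fix the flag and put $B_i=1+\alpha_1+\dots+\alpha_i$. For $j\le i$ we have $l_i\le Cl_j$ on $K$, as can be checked at the vertices. So $0\le l_i\le C/B_i$ on $K\cap H$.

Choose a vertex $v_i$ of $K_{i+1}$ outside $K_i$, where $K_{d+1}=K$. Then $l_j(v_i)>0$ exactly when $j\le i$, and $K\cap H$ contains the points $cv_i/B_i$. Consequently
$$Q(H)\asymp(B_1\cdots B_d)^{-1}.$$

Let $\gamma$ be the density of $\alpha\cdot l$ at $1$ under $Q$. Dilation from the origin shows that $\gamma\le d\,Q(H)$. With $X_1,\dots,X_d$ independent and uniform on $K\cap\partial H$, a change of variables gives
$$\mu(d\alpha)=\big(\gamma/Q(H)\big)^d\ \mathbb E|\det(l(X_1),\dots,l(X_d))|\,d\alpha.$$
The determinant is at most $C/(B_1\cdots B_d)$. In the variables $\beta_i=\log B_i$, the measure $\mu$ thus has a bounded density on $\{0\le\beta_1\le\dots\le\beta_d\}$, and $\log(1/Q(H))=\sum\beta_i+O(1)$.

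Let $\beta_1$ and all gaps $\beta_{i+1}-\beta_i$ tend to infinity. In the coordinates $\alpha_il_i$, the vertex $v_i$ tends to infinity in the direction of the $i$-th axis. So $K$ tends to the positive orthant, and $K\cap H$ tends to the standard simplex. The density of $\mu$ in the variables $\beta_i$ tends to a positive constant depending only on $d$. If also $\lambda\to\infty$, then $h(H,\lambda)$ tends to a positive constant depending only on $d$ and $q$.

The region $\{0\le\beta_1\le\dots\le\beta_d,\ \sum\beta_i\le\log(1/s_n)\}$ has volume asymptotic to $(\log n)^d/(d!)^2$. Points within a fixed distance of its boundary contribute $O((\log n)^{d-1})$ to $J_n$. So do the caps with $Q(H)<s_n$, because $h\le C\lambda^d$. Hence
$$J_n\sim c\,\mathrm{flag}(K)(\log n)^d,\qquad u_n^2\sim2d\log\log n,$$
with $c$ depending only on $d$ and $q$. □

### 3.2. Smooth regions

For a convex body of volume one with Gauss curvature $k$, the affine surface area is $\Omega(K)=\int_{\partial K}k^{1/(d+1)}\,dS$.

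**LEMMA 3.2.1:** *If $Q$ is uniform on a convex body $K$ of volume one, with $C^2$ boundary and $k>0$, then*
$$b_n=2\kappa\log n+(p-2\kappa)\log\log n+2\log\Omega(K)+c_2+o(1),$$
*where $c_2$ depends only on $d$ and $q$.*

**PROOF:** Parametrize caps by their normal direction $\theta$ and their mass $t$. As $t\to0$, the normalized caps tend to a cap of a paraboloid, uniformly in $\theta$. So $h(H,\lambda)$ tends to a function $h_0(\lambda)$ that does not depend on $K$.

The base of the cap has area $A\sim c\,k^{-1/(d+1)}t^\kappa$. The mean volume of a random simplex in the base is asymptotic to $cA$. The change of variables behind (2.3) now gives
$$\mu(dH)\sim c(A/t)^d\,dt\,d\theta\sim c\,k^{-d/(d+1)}t^{-1-\kappa}\,dt\,d\theta.$$
Since $d\theta=k\,dS$, dominated convergence yields
$$J_n\sim c\,\Omega(K)\,s_n^{-\kappa}\int_0^\infty h_0(\lambda)\lambda^{-1-\kappa}\,d\lambda,$$
with $c$ depending only on $d$. The integral is positive and finite by Lemma 2.6. Thus $u_n^2\sim2\kappa\log n$, and the formula follows. □

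These are the two extreme cases among uniform designs. BÁRÁNY AND LARMAN (1988) show that, for every convex body and small $t$,
$$ct(\log(1/t))^{d-1}\le w(t)\le Ct^{2/(d+1)}.$$
Since $J_n\asymp I(s_n)$, the centring for any convex body lies between those of Lemmas 3.1.1 and 3.2.1, up to $O(1)$.

### 3.3. Normal designs

**LEMMA 3.3.1:** *If $Q$ is a nondegenerate normal law, then*
$$b_n=(d+1)\log\log n+p\log\log\log n+c_3+o(1),$$
*where $c_3$ depends only on $d$ and $q$.*

**PROOF:** By affine invariance, take $Q$ standard. For $H=\{x\cdot\theta\ge t\}$,
$$\mu(dH)=c\big(e^{-t^2/2}/\Psi(t)\big)^d\,dt\,d\theta\sim c'\,t^d\,dt\,d\theta\qquad(t\to\infty).$$
With $z=t(t-x\cdot\theta)$, the normalized density tends to $e^z$ times the standard normal density in $y$. So $h(H,\lambda)$ has a positive limit as $t,\lambda\to\infty$.

The condition $\lambda\ge1$ reads $t\le\Psi^{-1}(s_n)\sim(2\log n)^{1/2}$. Caps with bounded $\lambda$ contribute only $O((\log n)^{(d-1)/2})$, by Lemma 2.6. Hence $J_n\sim c(\log n)^{(d+1)/2}$, with $c$ depending only on $d$ and $q$. □

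### 3.4. Detecting a second phase

By Theorem 2.7, rejecting $g_0\in V$ when $L_n>b_n-2\log(-\log(1-\alpha))$ gives a test of asymptotic level $\alpha\in(0,1)$. To describe its power, put
$$\mathcal G_n(\vartheta)=\Big\{g\in\mathcal G:\ n\inf_{g'\in V}\|g-g'\|_n^2\ge\vartheta b_n\Big\}.$$
The *guaranteed power* of a test is its smallest conditional rejection probability over $\mathcal G_n(\vartheta)$, averaged over the design.

**LEMMA 3.4.1:** *Let $Q$ have any log-concave density, and let the errors be standard normal. If $\vartheta>1$, the guaranteed power of the test above tends to one. If $\vartheta<1$, every test of asymptotic level $\alpha$ has guaranteed power at most $\alpha+o(1)$.*

**PROOF:** For $g_0\in\mathcal G_n(\vartheta)$, project the data on the component of $g_0$ orthogonal to $V$. This shows that $L_n^{1/2}$ is at least $(\vartheta b_n)^{1/2}$ plus a standard normal variable, which proves the first assertion.

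For the second, fix $\vartheta'\in(\vartheta,1)$ with $\vartheta'>0$, and write $u=u_n$. The number of centres $H^j$ with mass in $[s_n,1/u]$ is of order $I(s_n)$. Define $R_j$ by (2.15). Each $H^j\cap R_j$ meets at most $u^C$ others. We can therefore select $M$ disjoint ones, with $2\log M\sim b_n$.

By the inequalities of Chebyshev and Markov, with probability tending to one at least half of them have two properties. The number of design points in $H^j$ is within a factor two of $nQ(H^j)$, and at most $u^{-4}nQ(H^j)$ of these points lie outside $R_j$.

For these $j$, let $g_j$ be the positive multiple of $1_{H^j}$ with $n\|g_j\|_n^2=\vartheta'b_n$. Uniformly in $j$ and $g\in V$, Cauchy–Schwarz gives $\|g1_{H^j}\|_n^2=O_P(u^{-1/2})\|g\|_n^2$. So all $g_j$ lie in $\mathcal G_n(\vartheta)$, with probability tending to one.

Condition on such a design. Replacing $g_j$ by $g_j1_{R_j}$ changes the law of the data by $o(1)$ in total variation. Under $g_0=0$, the likelihood ratios of these modified alternatives are independent with mean one. Let $\bar L$ be their average, and choose $1<s<\min(2,1/\vartheta')$. For independent centred variables, $\mathbb E|\sum X_j|^s\le2\sum\mathbb E|X_j|^s$ (VON BAHR AND ESSEEN (1965)). Thus
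$$\mathbb E|\bar L-1|^s\le CM^{1-s}\exp\big(s(s-1)\vartheta'b_n/2\big)\to0.$$
The average conditional power against the $g_j$ therefore exceeds the conditional size by at most $o(1)$. □

## References

[1] ALEXANDER, K.S. (1987), Rates of growth and sample moduli for weighted empirical processes indexed by sets, *Probab. Theory Related Fields* 75, 379–423

[2] ARRATIA, R., L. GOLDSTEIN AND L. GORDON (1989), Two moments suffice for Poisson approximations: the Chen–Stein method, *Ann. Probab.* 17, 9–25

[3] AUE, A., L. HORVÁTH, M. HUŠKOVÁ AND P. KOKOSZKA (2008), Testing for changes in polynomial regression, *Bernoulli* 14, 637–660

[4] BÁRÁNY, I. AND C. BUCHTA (1993), Random polytopes in a convex polytope, independence of shape, and concentration of vertices, *Math. Ann.* 297, 467–497

[5] BÁRÁNY, I. AND D.G. LARMAN (1988), Convex bodies, economic cap coverings, random polytopes, *Mathematika* 35, 274–291

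[6] BORELL, C. (1975), The Brunn–Minkowski inequality in Gauss space, *Invent. Math.* 30, 207–216

[7] DARLING, D.A. AND P. ERDŐS (1956), A limit theorem for the maximum of normalized sums of independent random variables, *Duke Math. J.* 23, 143–155

[8] FAN, A., R. SONG AND W. LU (2017), Change-plane analysis for subgroup detection and sample size calculation, *J. Amer. Statist. Assoc.* 112, 769–778

[9] HAUSSLER, D. (1995), Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* 69, 217–232

[10] KABLUCHKO, Z. (2011), Extremes of the standardized Gaussian noise, *Stochastic Process. Appl.* 121, 515–533

[11] KANG, C., H. CHO, R. SONG, M. BANERJEE, E.B. LABER AND M.R. KOSOROK (2022), Inference for change-plane regression, arXiv:2206.06140

[12] KWAPIEŃ, S. (1994), A remark on the median and the expectation of convex functions of Gaussian vectors, In: *Probability in Banach Spaces 9*, Birkhäuser, 271–272

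[13] LOVÁSZ, L. AND S. VEMPALA (2007), The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30, 307–358

[14] PICKANDS, J. (1969), Upcrossing probabilities for stationary Gaussian processes, *Trans. Amer. Math. Soc.* 145, 51–73

[15] SCHÜTT, C. (1991), The convex floating body and polyhedral approximation, *Israel J. Math.* 73, 65–77

[16] SHARPNACK, J. AND E. ARIAS-CASTRO (2016), Exact asymptotics for the scan statistic and fast alternatives, *Electron. J. Stat.* 10, 2641–2684

[17] SHEN, Y., Q. HAN AND F. HAN (2020), On a phase transition in general order spline regression, arXiv:2004.10922

[18] SIEGMUND, D. AND E.S. VENKATRAMAN (1995), Using the generalized likelihood ratio statistic for sequential detection of a change-point, *Ann. Statist.* 23, 255–271

[19] VAN DE GEER, S.A. (1986), A note on rates of convergence in least squares estimation, *Report* MS-R8609, Centre for Mathematics and Computer Science, Amsterdam

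[20] VAN DER VAART, A.W. AND J.A. WELLNER (1996), *Weak Convergence and Empirical Processes*, Springer, New York

[21] VON BAHR, B. AND C.-G. ESSEEN (1965), Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Ann. Math. Statist.* 36, 299–303
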